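# Sharp Bounds on the Number of Codes That Replace Side Information at the Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iriyama measured the value of side information at the encoder by the number of extra codes, each with side information at its decoder only, that give the same reliability function. He proved that $[n^s]$ extra codes suffice at continuity points of that function, where $n$ is the block length and $s>1$. We show that a constant number often suffices, for fixed-length lossless coding of general sources on countable alphabets. At a rate $R>0$, $k\ge1$ extra codes are enough under any one of three conditions: the reliability is at most $k(k+1)R$; the source alphabet has exponential growth rate at most $kR$; or the side-information alphabet has growth rate at most $\theta_kR$, where $\theta_1=2$ and $\theta_k=k(k+2)$ for $k\ge2$. None of these constants can be increased. We also show that a sequence $k_n$ gives equal reliability for all sources and positive rates if and only if it tends to infinity subexponentially. Finally, we determine the worst-case reliability of $k+1$ codes among sources that share a reliability function with encoder side information.

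**Index Terms:** fixed-length source coding, general source, reliability function, side information, matching.

## I. Introduction

This paper concerns fixed-length lossless source coding when the decoder has side information. Following Iriyama [9], we speak of an $A_n$-code if the encoder also sees the side information, and of a $B_n$-code if it does not. To compare the two, one runs $k_n+1$ $B_n$-codes on the same source word and counts an error only when all of them fail. Let $\rho_B(R;k_n)$ be the best error exponent of such a system when each code has rate $R$, and let $\rho_A(R)$ be that of one $A_n$-code. The main theorem of [9, Theorem 3] states that
$$\rho_B(R;k_n)=\rho_A(R)\tag{1.1}$$
if $k_n=[n^s]$ with $s>1$ and $R>0$ is a continuity point of $\rho_A$.

We ask how small $k_n$ can be. For general sources on countable alphabets and rates $R>0$, we prove the following.

- Equality (1.1) holds with a constant $k_n=k$ whenever $\rho_A(R)$ is finite or one of the two alphabets grows at most exponentially. We give an explicit $k$ in each case (Theorem 1), and each of the three bounds has the best possible constant (Theorem 2).
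- Equality (1.1) holds for all sources and rates exactly when $k_n\to\infty$ subexponentially. No continuity assumption is needed (Theorem 3).
- For each fixed $k$, we find the smallest value of $\rho_B(R;k)$ compatible with a given reliability function $\rho_A$ (Theorem 4).

The gain comes from designing the decoders jointly. For each value of the side information, a matching assigns the likely source words to the decoders. This is the placement problem of cuckoo hashing [6], [12]. For random hash functions and $N$ items, Yeo [14] showed that the number of tables needed for failure probability $\varepsilon\le1/N$ has order $\sqrt{\log(1/\varepsilon)/\log N}$; see [15] for exact computations. The quadratic growth in $k$ of our thresholds has the same origin. What we add is the exact constants for general sources, with converses that hold for encoders chosen with full knowledge of the source. Our condition on the source alphabet rests on a threshold known for combinatorial batch codes [2], [13]. Matchings were also used for an algorithmic analogue of Slepian–Wolf coding in [11].

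Section II states the theorems on reliability functions. Section III gives the bounds for a fixed block length on which they rest. Section IV and the appendices contain the proofs, and Section V lists what remains open.

## II. Results for $A_n$-codes and $B_n$-codes

A general source is a sequence of pairs $(X_1^n,X_2^n)$ with values in $\mathcal X_1^n\times\mathcal X_2^n$, where $X_2^n$ is the side information. All alphabets are finite or countably infinite. Elements of $\mathcal X_1^n$ are called words. Logarithms are natural, and for a positive integer $M$ we write $[M]=\{1,\dots,M\}$.

A $B_n$-code of size $M$ consists of maps
$$f:\mathcal X_1^n\to[M],\qquad g:[M]\times\mathcal X_2^n\to\mathcal X_1^n .$$
It *recovers* $x$ at $y$ if $g(f(x),y)=x$. In an $A_n$-code the encoder may depend on $y$ as well.

Let $e_A(M)$ be the infimum of the error probability over $A_n$-codes of size $M$. Let $e_B(M;k)$ be the infimum, over $B_n$-codes $(f_i,g_i)$, $0\le i\le k$, of size $M$, of
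$$P\bigl(g_i(f_i(X_1^n),X_2^n)\ne X_1^n\ \text{ for all }i\bigr).$$
Both quantities depend on $n$ and are nonincreasing in their arguments. Throughout, $d=k+1$ denotes the number of codes.

**Definition 1 (cf. [9]).** A sequence $\{M_n\}$ of positive integers is *$R$-admissible* if $\limsup_n\frac1n\log M_n\le R$. For $R\ge0$, put
$$\rho_A(R)=\sup\liminf_{n\to\infty}\frac1n\log\frac1{e_A(M_n)},\qquad
\rho_B(R;k_n)=\sup\liminf_{n\to\infty}\frac1n\log\frac1{e_B(M_n;k_n)},$$
where the suprema are over $R$-admissible sequences. For $R<0$ we set $\rho_A(R)=0$.

We also use the growth rates
$$\alpha=\limsup_{n\to\infty}\frac1n\log|\mathcal X_1^n|,\qquad
\beta=\limsup_{n\to\infty}\frac1n\log|\mathcal X_2^n|,$$
which may be infinite.

### A. The number of codes

Our main result is the following.

**Theorem 1.** *Let $R>0$ and $k\ge1$. Then $\rho_B(R;k)=\rho_A(R)$ if at least one of these conditions holds:*

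- *(a) $\rho_A(R)\le k(k+1)R$;*
- *(b) $\alpha\le kR$;*
- *(c) $\beta\le\theta_kR$, where $\theta_1=2$ and $\theta_k=k(k+2)$ for $k\ge2$.*

**Remark 1.** Suppose that the side information consists of $n$ bits. By (c), two $B_n$-codes are as reliable as the best $A_n$-code at all rates of at least $1/2$ bit. Three suffice from $1/8$ bit on, and four from $1/15$ bit on. This holds for every joint distribution. The decoders are designed together, but they do not communicate.

The next theorem shows that no constant in Theorem 1 can be increased.

**Theorem 2.** *Let $k\ge1$ and $\eta>0$. For each item below there are a source with finite alphabets and a continuity point $R>0$ of $\rho_A$ that satisfy the item and*
$$\rho_B(R;k)<\rho_A(R)<\infty .$$

- *(i) The source is stationary and memoryless, $\rho_A(R)\le(k(k+1)+\eta)R$, and $\beta\le(k(k+2)+\eta)R$.*
- *(ii) The source is stationary and memoryless, and $\alpha\le(k+\eta)R$.*
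- *(iii) (For $k=1$ only.) The source is a general source with $\rho_A(R)\le(2+\eta)R$, $\alpha\le(1+\eta)R$ and $\beta\le(2+\eta)R$.*

We can now describe all sequences that may replace $[n^s]$ in (1.1).

**Theorem 3.** *Let $\{k_n\}$ be a sequence of nonnegative integers. Then (1.1) holds for every source and every $R>0$ if and only if*
$$k_n\to\infty\qquad\text{and}\qquad\frac1n\log(k_n+1)\to0 .$$

### B. The reliability of a fixed number of codes

When $k$ is too small for Theorem 1, the possible loss is described by
$$\Lambda_k(R)=\min\Bigl\{\rho_A(R),\ \inf_{R'\le R}\bigl[\rho_A(R')+d(dR-R')\bigr]\Bigr\}.\tag{2.1}$$
Negative values of $R'$ are included in the infimum.

**Theorem 4.** *For every source, every $R>0$ and every $k\ge0$,*
$$\min\{\rho_A(R),\,k(k+1)R\}\le\Lambda_k(R)\le\rho_B(R;k)\le\rho_A(R).\tag{2.2}$$
*Moreover, for every source there is a source with the same function $\rho_A$ for which $\rho_B(R;k)=\Lambda_k(R)$ for all $R>0$ and all $k\ge0$.*

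**Remark 2.** For $k=0$ and memoryless sources, (2.1) is the classical random-binning exponent [3], [7]. If $d$ independent random binnings each use maximum a posteriori decoding, the union bound gives (2.1) with $d(R-R')$ in place of $d(dR-R')$. The same term arises for list decoding (cf. [10]), and it vanishes at $R'=R$. Joint design of the decoders adds $k(k+1)R$ to it.

## III. Results for a fixed block length

In this section $n$ is fixed. For each $y$ of positive probability, list the words of positive conditional probability in nonincreasing order of that probability. Let $S_y(N)$ consist of the first $N$ words of the list, or of all of them if there are fewer. For other $y$, let $S_y(N)$ be empty. Let $G$ be the position of $X_1^n$ in the list of $X_2^n$. Then $P(G=j)$ is nonincreasing in $j$, and
$$e_A(N)=P(G>N),\qquad e_B(M;k)\ge e_A(dM).\tag{3.1}$$
The inequality holds because $d$ codes of size $M$ recover at most $dM$ words at each $y$.

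**Definition 2.** Let $f=(f_0,\dots,f_k):\mathcal X_1^n\to[M]^d$ be the encoders. A *cell* is a fiber of $f$. A *slot* is a pair $(i,a)$ with $0\le i\le k$ and $a\in[M]$. The word $x$ *uses* the $d$ slots $(i,f_i(x))$. A finite set of words is *deficient* if its words together use fewer slots than there are words. A minimal deficient set is a *circuit*.

**Lemma 1 (cf. [8]).** *Fix $f$, $y$ and a finite set $S$ of words. The maps $g_i(\cdot,y)$ can be chosen so that every word of $S$ is recovered at $y$ by some code if and only if $S$ contains no circuit.*

The next estimate is a version of the union bounds in [6], [14].

**Lemma 2.** *Let the vectors $f(x)$ be independent and uniform on $[M]^d$. Let $p_s$ be the probability that a given set of $s+1$ words is a circuit. Then $p_s=0$ for $s<d$, and for $s\ge d$,*
$$p_s\le e^s(s/M)^{(d-1)s+d}.\tag{3.2}$$
*If $0\le m\le(d-2)s+d$, or if $m=d(d-1)$, then for all integers $0\le j\le M$,*
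$$\binom js p_s\le\Bigl(\frac{e^{m+2}j}{M}\Bigr)^sM^{-m}.\tag{3.3}$$
*The same bounds hold if $f$ is a uniformly random injection from a set of at most $M^d$ words. In that case, if $d\ge2$, then $p_s=0$ for $s<d+3$.*

The three parts of the following theorem correspond to the three conditions of Theorem 1. Put $\gamma=e^{d^2+2}$.

**Theorem 5.** *Let $M$ and $N$ be positive integers.*

*(a) If $k\ge0$ and $M\ge2\gamma N$, then*
$$e_B(M;k)\le e_A(N)+2\gamma^dM^{-d^2}\,E\bigl[G^d\,1\{G\le N\}\bigr].$$

*(b) For integers $k\ge2$ and $T\ge1$ there is $M_0=M_0(k,T)$ such that, if $|\mathcal X_1^n|\le M^k$ and $M\ge\max\{M_0,\,2e^{T+2}N\}$, then*
$$e_B(M;k)\le e_A(N)+2M^{1-T}.$$

*(c) If $k\ge1$, $|\mathcal X_2^n|\le N^{\theta_k}$ and $M\ge8\gamma N$, then*
$$e_B(2M;k)\le e_A(N).$$

The converse results use three further lemmas.

**Lemma 3.** *Let $\tilde G$ be a random positive integer with $P(\tilde G=j)$ nonincreasing in $j$. Let $\pi$ be an independent uniform permutation of $[U]$, extended by the identity to all positive integers. The source $(\pi(\tilde G),\pi)$ has $e_A(N)=P(\tilde G>N)$. For integers $d\le L\le M$ with $4dM^d\le U$, it satisfies*
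$$e_B(M;k)\ge\frac14\Bigl(\frac{L}{16dM^d}\Bigr)^dP(\tilde G>L).\tag{3.4}$$

The second lemma is a weak form of a bound of Bujtás and Tuza [2, Corollary 9]. We include a short proof.

**Lemma 4 (cf. [2]).** *Let $d\ge2$ and $\ell\ge1$ be integers. If $|\mathcal X_1^n|\ge(8+2d\ell)M^{d-1+1/\ell}$, then every $f$ has a deficient set of at most $2d\ell$ words.*

The third lemma accounts for the exceptional value $\theta_1=2$.

**Lemma 5.** *Fix an integer $\ell\ge1$ and put $\delta=1/(3\ell+3)$. There is $c>0$ such that the following holds for every sufficiently large integer $\Delta$. There are sets $S_y\subset[\Delta^{\ell+1}]$, $y\in[\Delta^{2\ell+3}]$, each of size $\lceil2\Delta^{\ell-\delta}\rceil$, such that the source with $y$ uniform and $x$ uniform on $S_y$ satisfies*
$$e_B(\Delta^\ell;1)\ge c\,\Delta^{-2\ell-1}.$$

## IV. Proofs

### A. Proofs of the results for a fixed block length

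*Proof of Lemma 1.* If all words of $S$ are recovered, assign to each $x\in S$ a slot $(i,f_i(x))$ with $g_i(f_i(x),y)=x$. Distinct words receive distinct slots, so no subset of $S$ is deficient.

Conversely, if $S$ contains no circuit, it has no deficient subset. Hall's theorem [8] then assigns to each $x\in S$ one of its slots $(i,f_i(x))$, with no slot assigned twice. Put $g_i(f_i(x),y)=x$ for that slot. ∎

*Proof of Lemma 2.* A circuit of $s+1$ words uses exactly $s$ slots, since deleting a word leaves a set that is not deficient. If $v_i\ge1$ of these slots belong to encoder $i$, then $s=\sum_iv_i\ge d$.

For a fixed set of $s$ slots, the number of vectors of $[M]^d$ using only these slots is $\prod_iv_i\le(s/d)^d$. Therefore
$$p_s\le\binom{dM}{s}\Bigl(\frac{s}{dM}\Bigr)^{d(s+1)}\le e^s\Bigl(\frac{s}{dM}\Bigr)^{(d-1)s+d},$$
which gives (3.2).

In (3.3) we may assume $s\le j\le M$. If $0\le m\le(d-2)s+d$, then $\binom js\le(ej/s)^s$ gives
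$$\binom jsp_s\le\Bigl(\frac{e^2j}{M}\Bigr)^s\Bigl(\frac sM\Bigr)^{(d-2)s+d}\le\Bigl(\frac{e^2j}{M}\Bigr)^s\Bigl(\frac sM\Bigr)^m,$$
and (3.3) follows from $s^m\le e^{ms}$. The value $m=d(d-1)$ lies in this range whenever $p_s>0$. For $d\ge2$ this is because $s\ge d$. For $d=1$ it is because every circuit is a pair.

Sampling without replacement does not increase the probability that $s+1$ vectors all fall in a given set. Hence the bounds also hold for a random injection. In that case a circuit satisfies $s+1\le\prod_iv_i\le2^{s-d}$, which is impossible for $s\in\{d,d+1,d+2\}$ when $d\ge2$. ∎

*Proof of Theorem 5 (a).* Choose $f$ with independent uniform values. For each $y$ and $j\le N$, discard the $j$th word of the list of $y$ if it belongs to a circuit contained in $S_y(j)$. The remaining words of $S_y(N)$ contain no circuit, because the last word of any circuit has been discarded. By Lemma 1 they can all be recovered.

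By (3.3) with $m=d(d-1)$, the $j$th word is discarded with probability at most
$$\sum_{s\ge d}\binom jsp_s\le M^{-d(d-1)}\sum_{s\ge d}\Bigl(\frac{\gamma j}{M}\Bigr)^s\le2\gamma^dj^dM^{-d^2}.$$
Averaging over the source and using (3.1) proves the bound. ∎

*Proof of Theorem 5 (b).* Choose $f$ in the same way. By (3.2), the expected number of circuits of at most $T+1$ words in the whole alphabet is at most
$$\sum_{d\le s\le T}M^{(d-1)(s+1)}e^s(s/M)^{(d-1)s+d}=\frac1M\sum_{d\le s\le T}e^ss^{(d-1)s+d}.$$
This is less than $1/2$ for $M\ge M_0(k,T)$.

Since $d\ge3$, we may use (3.3) with $m=T$ for every $s>T$. The probability that $S_y(N)$ contains a circuit of more than $T+1$ words is therefore at most
$$N\sum_{s>T}\binom Nsp_s\le NM^{-T}\sum_{s>T}2^{-s}\le M^{1-T}.$$
By Markov's inequality, some $f$ has no small circuit and is such that the set of $y$ for which $S_y(N)$ contains a large circuit has probability at most $2M^{1-T}$. At every other $y$, Lemma 1 recovers all of $S_y(N)$. ∎

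*Proof of Theorem 5 (c).* Call a word *light* if it lies in $S_y(N)$ for at most $N^{d(d-1)}$ values of $y$, and *heavy* otherwise. Each encoder will use the values $1,\dots,M$ for light words and $M+1,\dots,2M$ for heavy words. The two classes then use disjoint slots. By Lemma 1, it suffices to encode each class so that no $S_y(N)$ contains a circuit of that class.

For the light words we use the Lovász local lemma [4], [1, Lemma 5.1.1] in the following form. Suppose that finitely many events $F_W$ are each determined by a set $W$ of independent variables, and that numbers $z_W\in[0,1)$ satisfy
$$P(F_W)\le z_W\prod_{W'\ne W,\ W'\cap W\ne\emptyset}(1-z_{W'}).\tag{4.1}$$
Then with positive probability none of the events occurs.

Choose $f$ with independent uniform values on the light words. Let $W$ range over the nonempty sets of light words contained in some $S_y(N)$. Let $F_W$ be the event that $W$ is a circuit, and put $z_W=2^{|W|}P(F_W)$. For every light word $x$, (3.3) with $m=d(d-1)$ gives
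$$\sum_{W\ni x}z_W\le N^{d(d-1)}\sum_{s\ge d}2^{s+1}\binom Nsp_s\le2\sum_{s\ge2}\Bigl(\frac{2\gamma N}{M}\Bigr)^s\le\frac16 .$$
The product in (4.1) is at least $\prod_{x\in W}\bigl(1-\sum_{W'\ni x}z_{W'}\bigr)\ge2^{-|W|}$. Thus (4.1) holds, and the light words can be encoded as required.

If $k=1$, then $\theta_1=d(d-1)$ and all words are light. Let $k\ge2$, so that $d\ge3$ and $\theta_k=d^2-1$. Counting the pairs $(x,y)$ with $x\in S_y(N)$ shows that there are at most
$$N^{d^2-1}\cdot N/N^{d(d-1)}=N^d$$
heavy words. Encode them by a uniformly random injection into the $M^d$ vectors reserved for them. By Lemma 2, a circuit then has $s\ge d+3$, and hence
$$(d-2)s+d\ge d^2+2d-6\ge d^2 .$$
So (3.3) applies with $m=d^2$. The expected number of pairs consisting of a value $y$ and a heavy circuit in $S_y(N)$ is at most
$$N^{d^2-1}\cdot N\sum_{s\ge d+3}\binom Nsp_s\le\Bigl(\frac NM\Bigr)^{d^2}\sum_{s\ge1}8^{-s}<1 .$$
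Some injection therefore has no such pair. ∎

*Proof of Lemma 3.* Given $\pi$, the word $\pi(j)$ has probability $P(\tilde G=j)$. This gives the formula for $e_A$.

Fix any $d$ codes of size $M$, with joint error probability $\varepsilon$, and restrict the cells to $[U]$. For $j\le U$, let $F_j$ be the event that at least $d$ of $\pi(1),\dots,\pi(j-1)$ lie in the cell of $\pi(j)$. At each $\pi$, at most $d$ words of any cell are recovered. The probability lost in a cell is least when these are its first $d$ words in the order $\pi(1),\pi(2),\dots$. Hence
$$\varepsilon\ge\sum_{j\le U}P(\tilde G=j)\,P(F_j).\tag{4.2}$$

Let $L<j\le U$. There are at most $M^d$ cells, so with probability at least $1/2$ the cell of $\pi(j)$ has at least $U/(2M^d)$ words. Condition on such a value of $\pi(j)$, and reveal $\pi(1),\dots,\pi(L)$ in order. As long as fewer than $d$ of them have hit this cell, the next one hits it with probability at least
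$$\frac{U/(2M^d)-d}{U}\ge a:=\frac1{4M^d}.$$
Consider $d$ consecutive blocks of $b=\lfloor L/d\rfloor\ge L/(2d)$ draws. Given the past, and unless $d$ hits have already occurred, a block produces a hit with probability at least $1-(1-a)^b\ge ab/2$. Here we used $ab\le1$. Thus
$$P(F_j)\ge\phi:=\frac12\Bigl(\frac L{16dM^d}\Bigr)^d .$$

By (4.2), $\varepsilon\ge\phi\,P(L<\tilde G\le U)$. Since $dM\le U$, (3.1) also gives $\varepsilon\ge P(\tilde G>U)$. Averaging these two bounds and using $\phi\le1$ yields (3.4). ∎

Lemmas 4 and 5 are proved in Appendices A and B.

### B. Proofs of the results for $A_n$-codes and $B_n$-codes

If $\frac1n\log(k_n+1)\to0$, multiplication by $k_n+1$ preserves admissibility. By (3.1), we then have
$$\rho_B(R;k_n)\le\rho_A(R).\tag{4.3}$$
We write $G_n$ for the variable $G$ at block length $n$.

*Proof of Theorem 4.* The first inequality of (2.2) holds because $d(dR-R')\ge k(k+1)R$ for $R'\le R$. The last is (4.3).

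For the middle inequality, let $\{N_n\}$ be $R$-admissible. Increasing $N_n$, we may assume $\frac1n\log N_n\to R$. Put $M_n=\lceil2\gamma N_n\rceil$, and fix $\delta>0$. For every real $R'$,
$$\liminf_{n\to\infty}\frac1n\log\frac1{P(G_n>e^{n(R'+\delta)})}\ge\rho_A(R').\tag{4.4}$$
This is trivial for $R'<0$. For $R'\ge0$ it holds because every $R'$-admissible sequence is eventually below $e^{n(R'+\delta)}$.

Put $R_j=R-j\delta$, and choose $J$ with $R_J+\delta<0$. For large $n$, the intervals $(e^{n(R_j+\delta)},e^{n(R_j+2\delta)}]$, $1\le j\le J$, cover $[N_n]$. Hence
$$E\bigl[G_n^d\,1\{G_n\le N_n\}\bigr]\le\sum_{j=1}^Je^{nd(R_j+2\delta)}P\bigl(G_n>e^{n(R_j+\delta)}\bigr).$$
By (4.4), the second term in Theorem 5 (a) has exponent at least
$$\min_{1\le j\le J}\bigl[\rho_A(R_j)+d(dR-R_j)\bigr]-2d\delta .$$
Letting $\delta\to0$ and taking the supremum over $\{N_n\}$ gives $\rho_B(R;k)\ge\Lambda_k(R)$.

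For the last assertion, let $J_n$ be uniform on $[n]$ and independent of $G_n$, and put $\tilde G_n=n(G_n-1)+J_n$. Its probabilities are nonincreasing. Take the source of Lemma 3 with $\tilde G=\tilde G_n$ and $U=2^{n^2}$. Since $P(\tilde G_n>nN)=P(G_n>N)$ for all $N$, it has the same function $\rho_A$ as the original source.

Fix $R>0$, $k\ge0$ and an $R$-admissible sequence $\{M_n\}$. We may assume $M_n\ge\max\{d,e^{nR}\}$. For large $n$ we have $4dM_n^d\le U$. For $0\le R'\le R$, apply (3.4) with $L_n=\max\{d,\lceil e^{nR'}\rceil\}$. This sequence is $R'$-admissible, so
$$\liminf_{n\to\infty}\frac1n\log\frac1{e_B(M_n;k)}\le\rho_A(R')+d(dR-R').\tag{4.5}$$
With $L=d$ we have $P(\tilde G_n>d)\ge1-d/n$, so the left side of (4.5) is also at most $d^2R$. Thus (4.5) holds for $R'<0$ too. Together with (4.3), this gives $\rho_B(R;k)\le\Lambda_k(R)$. ∎

*Proof of Theorem 1.* By (4.3), it suffices to show $\rho_B(R;k)\ge\rho_A(R)$. Under (a), this follows from (2.2). For the other two cases, let $\{N_n\}$ be any $R$-admissible sequence.

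Assume (b). If $k=1$, an injective encoder has rate at most $R$ and makes no error. If $k\ge2$, fix $T$ and, for large $n$, put
$$M_n=\bigl\lceil\max\{M_0,\ 2e^{T+2}N_n,\ |\mathcal X_1^n|^{1/k},\ e^{nR}\}\bigr\rceil .$$
This sequence is $R$-admissible. Theorem 5 (b) gives $\rho_B(R;k)\ge\min\{\rho_A(R),(T-1)R\}$, and we let $T\to\infty$.

Assume (c). We can increase $N_n$ so that $|\mathcal X_2^n|\le N_n^{\theta_k}$ for large $n$, while keeping it $R$-admissible. Theorem 5 (c) then gives $e_B(2\lceil8\gamma N_n\rceil;k)\le e_A(N_n)$, which proves the claim. ∎

*Proof of Theorem 2.* We begin with a step common to all three cases. Call a source with finite alphabets *flat* if, given any $y$, its word is uniform on a set of exactly $N_n$ words, where $\frac1n\log N_n\to R_0$. Let $h$ be the binary entropy function and put $R=R_0+h(1/4)$. Suppose that, for some $0\le r_0<\infty$,
$$\limsup_{n\to\infty}\frac1n\log\frac1{e_B(M_n;k)}\le r_0\quad\text{for every $R$-admissible }\{M_n\}.\tag{4.6}$$

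Choose $p\in(0,1/4)$ so that the binary divergence $D(1/4\,\|\,p)$ equals $r_0+1$. Append to $X_1^n$ an independent string $V^n$ of $n$ i.i.d. Bernoulli$(p)$ bits. This increases $\alpha$ by $\log2$, leaves $\beta$ unchanged, and keeps a stationary memoryless source stationary and memoryless. It also preserves (4.6), because fixing $V^n$ turns codes for the new source into codes for the old one.

For the new source, $e_A(jN_n)$ is the least error probability of a code of size $j$ for $V^n$ alone. For $p<u<1/2$, the reliability function of $V^n$ at rate $h(u)$ is $D(u\|p)$ [3, Chapter 2]. Hence $\rho_A(R_0+h(u))=D(u\|p)$ in this range. In particular, $\rho_A$ is continuous at $R$, and
$$\rho_B(R;k)\le r_0<r_0+1=\rho_A(R).$$
It remains to find suitable flat sources.

For (i) and (ii), take integers $q\ge t\ge2$ and $K\ge1$. In one letter, let $y$ be a uniform $t$-element subset of $[q]$, and let $x$ be uniform on $y\times[K]$. The resulting memoryless source is flat, with $R_0=\log(tK)$ and $e^R<2tK$. At block length $n$, any set of at most $t$ words lies in the conditional support of a single side-information sequence. Each pair of positive probability has probability at least $(q^ttK)^{-n}$. By Lemma 1, if the encoders have $Z$ disjoint deficient sets of at most $t$ words each, the error probability is at least
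$$Z\,(q^ttK)^{-n}.\tag{4.7}$$

(i) Let $t=d+1$ and $q=(2t)^dK^{d-1}$, so that $qK>e^{dR}$. For admissible $\{M_n\}$ and large $n$, we have $dM_n^d\le(qK)^n/2$. Split each cell into sets of $t$ words, leaving at most $d$ words over. This produces at least $(qK)^n/(2t)$ disjoint deficient sets. By (4.7), condition (4.6) holds with $r_0=\log t+d\log q$. As $K\to\infty$,
$$\frac{r_0+1}{R}\to d(d-1)=k(k+1),\qquad\frac\beta R\le\frac{t\log q}{R}\to d^2-1=k(k+2).$$

(ii) Choose $\ell$ with $2/\ell<\eta$, and let $t=2d\ell$ and $q=\lceil K^{d-2+2/\ell}\rceil$. For large $K$, we have $q\ge t$ and $qK>(2tK)^{d-1+1/\ell}$. For admissible $\{M_n\}$ and large $n$, Lemma 4 then gives a deficient set of at most $t$ words. So (4.6) holds with $r_0=\log(q^ttK)$. After $V^n$ is appended, $\alpha/R=\log(2qK)/R$, which tends to $k+2/\ell$ as $K\to\infty$.

(iii) Use the source of Lemma 5 with $\Delta=K^n$, where $K$ is a large integer. It is flat with $R_0=(\ell-\delta)\log K$. For large $K$ we have $R<\ell\log K$, so an admissible sequence eventually satisfies $M_n\le\Delta^\ell$. Hence (4.6) holds with $r_0=(2\ell+1)\log K$. As $K\to\infty$,
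$$\frac{r_0+1}{R}\to\frac{2\ell+1}{\ell-\delta},\qquad\frac\alpha R\to\frac{\ell+1}{\ell-\delta},\qquad\frac\beta R\to\frac{2\ell+3}{\ell-\delta}.$$
Choosing first $\ell$ and then $K$ large completes the proof. ∎

*Proof of Theorem 3.* If both conditions hold, then (2.2) and (4.3) give, for every fixed $k$,
$$\min\{\rho_A(R),k(k+1)R\}\le\rho_B(R;k)\le\rho_B(R;k_n)\le\rho_A(R).$$
Letting $k\to\infty$ proves (1.1).

If $k_n\not\to\infty$, there is $k\ge1$ with $k_n\le k$ for infinitely many $n$. The source constructed for Theorem 2 (i) satisfies (4.6). For that source, $\rho_B(R;k_n)\le r_0<\rho_A(R)$.

Finally, suppose that for some $\kappa>0$ we have $k_n+1\ge e^{\kappa n}$ for infinitely many $n$. For these $n$, let $X_1^n$ be uniform on $(k_n+1)\lceil e^{nR}\rceil$ words. For other $n$, let it be constant. Let $X_2^n$ always be constant. Then $k_n+1$ codes of size $\lceil e^{nR}\rceil$ can recover every word, so $\rho_B(R;k_n)=\infty$. On the other hand, $e_A(M_n)\to1$ along these $n$ for every admissible $\{M_n\}$, so $\rho_A(R)=0$. ∎

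## V. Concluding remarks

At a positive rate with $\rho_A(R)<\infty$, side information at the encoder is worth a number of extra codes that does not grow with the block length. By Theorem 1, the least $k\ge1$ with $k(k+1)R\ge\rho_A(R)$ always suffices. By Theorem 2, this threshold cannot be improved even for memoryless sources.

Our sharpness statements concern the worst source in a class. They do not determine the least $k$ for each individual source. Two further questions remain. For $k=1$, the three conditions of Theorem 1 are sharp simultaneously, but our example is not memoryless, and we do not know whether $\theta_1=2$ is sharp for memoryless sources. For $k\ge2$, conditions (a) and (c) are sharp simultaneously, but we have not determined how far they can be relaxed when $kR<\alpha\le(k+1)R$.

## Appendix A. Proof of Lemma 4

In both appendices we regard a word $x$ as an edge joining the slots $(0,f_0(x))$ and $(1,f_1(x))$. This gives a bipartite multigraph on $2M$ vertices, in which two parallel edges count as a cycle. A walk is *nonbacktracking* if it never uses the same edge twice in succession. In a forest, such a walk is determined by its endpoints.

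Any set of at least $8M^{1+1/\ell}$ edges contains a cycle of length at most $2\ell$. Indeed, $8M^{1+1/\ell}\ge2M((2M)^{1/\ell}+2)$, so repeatedly deleting vertices of degree less than $(2M)^{1/\ell}+2$ leaves a nonempty graph. From any of its vertices there are more than $2M$ nonbacktracking walks of length $\ell$. Two of them have the same endpoint, and their union contains a cycle.

By the pigeonhole principle, at least $(8+2d\ell)M^{1+1/\ell}$ words agree under the other $d-2$ encoders. Removing short cycles one at a time, we find among these words $dM$ edge-disjoint cycles of length at most $2\ell$. Each has at least two vertices, so some vertex lies on $d$ of them.

The union of these $d$ cycles has $b\le2d\ell$ edges and at most $b-d+1$ vertices. Its words use only $d-2$ further slots, and hence at most $b-1$ slots in all. They form a deficient set. ∎

## Appendix B. Proof of Lemma 5

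Put
$$L=\ell+1,\qquad M=\Delta^\ell,\qquad U=\Delta^{\ell+1},\qquad p=\Delta^{-1-\delta}.$$
Let $S$ contain each element of $[U]$ independently with probability $p$. The constants $c_1$, $c_2$ and $C$ below are positive and depend only on $\ell$.

**Lemma 6.** *For all sufficiently large $\Delta$ and all $f_0,f_1:[U]\to[M]$, the set $S$ contains a deficient set with probability at least $c_1\Delta^{-\ell-1}$.*

*Proof.* We count triples of walks with common endpoints, a configuration related to the theta graphs of extremal graph theory (cf. [5]).

First we control the degrees. Split each vertex of degree $z$ into $\lceil z/\Delta\rceil$ vertices of degree at most $\Delta$. The new graph has at most $2M+2U/\Delta=4M$ vertices. An edge set with more edges than vertices in the new graph is deficient for the original encoders. Now repeatedly delete vertices of degree less than $\Delta/4$. This removes fewer than $U$ edges. We are left with a nonempty graph $H$ on $V\le4M$ vertices, with all degrees between $\Delta/4$ and $\Delta$.

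Call a set of three distinct nonbacktracking walks of length $L$ in $H$ a *triple* if they share their initial vertex and their final vertex. We claim that the union of a triple has more edges than vertices.

Otherwise this union, being connected, is a tree or has exactly one cycle. A tree is impossible. If there is one cycle, let $a$ and $b$ be the distances from the two endpoints to it. A nonbacktracking walk between the endpoints that uses no edge of the cycle is unique and has length at most $a+b$. A walk that does use such an edge goes directly to the cycle, follows it in one direction, and then goes directly to its endpoint. Its length exceeds $a+b$, and it is determined by its length and direction. Thus at most two walks have length $L$, which proves the claim.

For large $\Delta$, at least $w=(\Delta/8)^L$ nonbacktracking walks of length $L$ start at each vertex of $H$, and $w/V\ge3$. By convexity over the $V^2$ ordered pairs of endpoints, the number of triples is at least
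$$V^2\binom{w/V}{3}\ge\frac{w^3}{27V}\ge\frac{w^3}{108M}.$$
Write $\tau\subset S$ if all edges of the triple $\tau$ lie in $S$, and let $Z$ count such triples. A triple has at most $3L$ edges, and $(\Delta p)^{3L}=\Delta^{-1}$. Therefore
$$E[Z]\ge\frac{w^3p^{3L}}{108M}=c_2\Delta^{-\ell-1}.\tag{B.1}$$

It remains to bound $\lambda=P(Z>0)$ from below, and we may assume $\lambda\le1/4$. The probability that some vertex of $H$ meets at least $3L^2$ edges of $S\cap H$ is at most
$$4M(\Delta p)^{3L^2}=4/\Delta\le1/4 .$$

Fix a triple $\tau$ and condition on $\tau\subset S$. The other edges are still sampled independently. With conditional probability at least $1/2$, the sampled edges of $H$ outside $\tau$ contain no triple and have all degrees below $3L^2$. In that event, $S\cap H$ has all degrees at most $3L^2+3L$, and every sampled triple shares an edge with $\tau$. Triples are connected and have at most $3L$ edges, so $Z\le C$. Consequently
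$$\lambda=\sum_\tau P(\tau\subset S)\,E\bigl[Z^{-1}\mid\tau\subset S\bigr]\ge\frac{E[Z]}{2C},$$
and (B.1) finishes the proof. ∎

*Proof of Lemma 5.* Let $S_y$, $y\in[\Delta^{2\ell+3}]$, be independent copies of $S$. For fixed encoders, the number of $y$ for which $S_y$ contains a deficient set is binomial. By Lemma 6, its mean is at least $c_1\Delta^{\ell+2}$. By the Chernoff bound, it is less than $\frac12c_1\Delta^{\ell+2}$ with probability at most $\exp(-c_1\Delta^{\ell+2}/8)$. The number of pairs of encoders is only
$$M^{2U}=\exp\bigl(2\ell\,\Delta^{\ell+1}\log\Delta\bigr).$$
Also, each $|S_y|$ exceeds $2\Delta^{\ell-\delta}$ with probability at most $\exp(-\Delta^{\ell-\delta}/3)$.

For large $\Delta$, a union bound therefore gives a family with two properties. All its sets have size at most $2\Delta^{\ell-\delta}$. For every pair of encoders, a fraction at least $\frac12c_1\Delta^{-\ell-1}$ of its sets contain a deficient set.

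Enlarge each set to exactly $\lceil2\Delta^{\ell-\delta}\rceil\le\Delta^\ell$ elements, which preserves the second property. By Lemma 1, at each $y$ whose set contains a deficient set, some word of $S_y$ is not recovered. Hence
$$e_B(\Delta^\ell;1)\ge\tfrac12c_1\Delta^{-\ell-1}\cdot\Delta^{-\ell}.\qquad∎$$
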